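# When Attempts Pay for Labels: A Takeoff Threshold for Learning from a Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latent Instance Difficulty (LID) model of Levi (2026) describes how training on given labels affects repeated attempts against a verifier. We ask what scaling law results when the labels themselves must be won from that verifier. We determine the optimal loss over all adaptive learners, up to constant factors in loss and budget. For covariance eigenvalues $j^{-1-\alpha}$ and answers with $m$ coordinates, there is a phase transition at $m\alpha=2$. Below it, the loss initially decays with the number of attempts $C$ as $C^{-\alpha/(1-m\alpha/2)}$. At the threshold it decays exponentially. Above it, learning takes off: until a critical budget no learner gains more than a constant factor, and with a constant multiple of that budget a noiseless pass/fail bit is worth a constant fraction of a label. The tail of the difficulty distribution affects only constants. With $R$ rounds of retraining, the optimal exponent is $\alpha\sum_{i<R}(m\alpha/2)^i$, attained by rejection sampling followed by least squares.

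## 1 Introduction

Training scaling laws relate test loss to the number of labelled examples (Kaplan et al., 2020). In linear models, their exponents follow from the feature spectrum (Bordelon et al., 2020; Maloney et al., 2022). Inference scaling laws relate success to the number of attempts checked by a verifier (Brown et al., 2024; Schaeffer et al., 2025). Levi (2026) places both in one linear model and divides a budget between labels and attempts, each with a fixed price.

In self-training, a label is an attempt that passed (Zelikman et al., 2022). Its price is the reciprocal of the pass rate, so it falls as the model improves. This suggests running the LID coupling in the other direction: *what is the best possible scaling law when inference has to produce the training data?*

**Setting.** We keep the linear head, power-law spectrum, latent precisions and tolerance-based verifier of the LID model, and hide the training labels. The learner may buy $N$ of them and make $C$ pass/fail attempts on problems of its choice.

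**Overview and contributions.**

- **The optimal law.** Reaching the loss attainable with $n$ labels takes, up to constants, the sum of the reciprocal pass rates along the supervised learning curve (Theorem 4.1). The lower bound covers adaptive curricula, repeated attempts and any use of failures.
- **A takeoff threshold.** The law has three phases, determined by $m\alpha$ (Corollary 4.2). In the original scalar model, the threshold is $\alpha=2$.
- **The value of each round.** We find the optimal exponent for every fixed number of retraining rounds. It saturates exactly when $m\alpha<2$ (Theorem 4.3).
- **An allocation rule.** It is optimal up to constants to buy labels until the pass rate reaches the ratio of the two prices, and to use attempts afterwards (Corollary 4.4).

## 2 Related Work

**Training and inference scaling.** Levi (2026), Halder and Pehlevan (2025), Chen et al. (2025) and Roberts et al. (2026) study how training affects the return on repeated sampling. We use the model of the first paper, but none of its asymptotic results.

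**Learning from verified samples.** Liu et al. (2026) prove reward guarantees for iterated maximum likelihood over finite classes. They identify the feedback by which better models accept more data. Sheen and Zhou (2026) give risk rates for verified fine-tuning in linear regression, including repeated fine-tuning. Patel et al. (2026) derive learning dynamics for multistage training pipelines. These works analyse specified procedures.

The closest optimality results are those of Mousavi-Hosseini and Erdogdu (2026). For autoregressive models with a margin, they obtain reward-query bounds that are minimax up to logarithms. Their bounds depend on the likelihood under a fixed base model, and have an additive form resembling our phase $m\alpha>2$. Our upper and lower bounds follow the pass rate as it improves. To our knowledge, the resulting optimal exponents and spectral threshold are new.

**Techniques.** Counting decision-tree paths by their rare answers is used in active learning by Diakonikolas et al. (2024). Our bound on the gaps between passes is related to the guessing inequality of Massey (1994). Bounding mutual information through a log-Sobolev inequality follows Aras et al. (2019). Our learner combines reward-weighted perturbations (Williams, 1992) with Gaussian integration by parts, as in Plan et al. (2017). Finite-time blow-up under superlinear feedback is familiar from growth models (Aghion et al., 2017), where the feedback law is an assumption.

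Section 3 defines the setting, Section 4 states the results, and Section 5 discusses them. All proofs are in the appendices.

## 3 The LID Setting with Hidden Labels

Fix $\alpha,\beta>0$ and an integer $m\ge1$. Let $\sigma\in[0,1]$ be the noise scale and $\delta>0$ the tolerance.

**Definition 3.1 (LID with hidden labels).**

1. **Features.** There are $M\ge3$ problems $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma=\operatorname{diag}(\lambda_j)$ and $\lambda_j=j^{-1-\alpha}$.
2. **Teacher.** The matrix $\Theta\in\mathbb R^{m\times d}$ has standard Gaussian entries.
3. **Targets.** Problem $i$ has precision $\tau_i\sim\mathrm{Gamma}(\beta/2,1)$ and label $y_i=\Theta x_i+\eta_i$. Here $\eta_i=\sigma g_i/\sqrt{\tau_i}$ and $g_i\sim\mathcal N(0,\mathrm{Id}_m)$.
4. **Verifier.** An attempt $(i,a)$ returns only the bit $\mathbf 1\{|a-y_i|_\infty\le\delta\}$.

All underlying draws are independent.

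**Comments.** (i) For $m=1$ this is the LID model with Gaussian features and an isotropic teacher, the choice that gives its $N^{-\alpha}$ training law. (ii) We allow $\beta\le2$, where the noise variance is infinite. (iii) Each training problem has one label, as in the LID training set. The LID inference protocol instead redraws $g_i$ on each attempt. We call this variant *redrawn targets*.

### 3.1 Training Setup

A learner sees all $M$ feature vectors and knows $\alpha,\beta,\sigma,\delta$. It may request $N$ labels and make $C$ attempts, adaptively, randomly and in any order. It outputs any predictor $\hat f$, with loss

$$\mathcal L=\mathbb E_x|\hat f(x)-\Theta x|^2 .$$

We write $\mathcal L^*$ for the infimum over learners of the median of $\mathcal L$. Throughout, $c$ and $K$ denote small and large positive constants depending only on $\alpha,\beta,m$.

## 4 Theoretical Analysis of Scaling Laws

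### 4.1 Training loss versus attempts

Define

$$h(n)=\min\{n,(n/\sigma^2)^{1/(1+\alpha)}\},\qquad L(n)=h(n)^{-\alpha}.$$

With $n$ labels one can resolve about $h(n)$ spectral modes, and $L(n)$ is the supervised learning curve. Next put

$$\rho=\frac{m\alpha}{2},\qquad q=\min\{1,\delta/\sigma\}^m,\qquad p(n)=\min\{q,\ \delta^mn^\rho\},$$

with $q=1$ and $h(n)=n$ when $\sigma=0$. The quantity $p(n)$ is the order of the pass rate of a guess spread over the residual scale $\max\{n^{-\alpha/2},\sigma\}$. Finally, let

$$n_0=N+\lceil\log M\rceil,\qquad T(n)=\sum_{i=1}^n\frac1{p(\max\{i,n_0\})}.$$

**Theorem 4.1 (Optimal learning from a verifier).** *Let $n\ge n_0$ be an integer.*

*(a) Suppose $d\ge6n$, $h(n)\ge\log M$ and $C\le cT(n)$. Then every learner has $\mathcal L\ge cL(n)$ with probability at least $0.9$.*

*(b) Suppose $C\ge KT(n)$ and $M\ge N+C$. If $N<\log M$, suppose also $M\ge C^2$. Then an explicit learner, making at most one attempt per problem, has $\mathcal L\le KL(n)$ with probability at least $0.9$.*

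*For redrawn targets, (b) holds unchanged, and (a) holds whenever $\sigma^2\le n^{-\alpha}$.*

The theorem says that the effective number of labels follows $dn/dC\asymp p(n)$. Choosing easy problems from the pool gives a head start of order $\log M$ labels.

Neither direction follows from counting passes. Failed attempts carry information, and they can vastly outnumber the passes. Passes, in turn, need not move the model: a verified greedy guess agrees with the current head, so its least-squares gradient is zero. Our learner perturbs its guesses at the scale of its current error.

### 4.2 Three phases

Put $C_0=\delta^{-m}n_0^{1-\rho}$. When $p(n_0)<q$, this equals $n_0/p(n_0)$, the initial sample size divided by the initial pass rate.

**Corollary 4.2 (Takeoff threshold).** *Assume $p(n_0)<q$, $h(n_0)\ge\log M$, $M\ge N+C^2$ and $d\ge K(n_0+C)$. If $C\le cC_0$, then $\mathcal L^*\ge cL(n_0)$. If $C\ge KC_0$, then*

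$$
\mathcal L^*\asymp
\begin{cases}
L\big(\min\{qC,\ n_0(C/C_0)^{1/(1-\rho)}\}\big),& m\alpha<2,\\[2pt]
L\big(\min\{qC,\ n_0e^{\Theta(C/C_0)}\}\big),& m\alpha=2,\\[2pt]
L(qC),& m\alpha>2.
\end{cases}
$$

*In the middle line, the constant in the exponent may differ between the two bounds.*

For example, take $m=1$, $\alpha=4$, $\sigma=0$, no labels, and $M=\lceil\delta^{-3}\rceil$ with $\delta$ small. Then $C_0\asymp1/(\delta\log(1/\delta))$. With $cC_0$ attempts, the optimal loss is at least of order $(\log(1/\delta))^{-4}$. With $KC_0$ attempts, it is of order $(\delta\log(1/\delta))^4$.

The reason is that $\sum_n n^{-\rho}$ converges when $\rho>1$. The first improvement by a constant factor then accounts for a constant share of the cost of raising the pass rate all the way to $q$.

### 4.3 Scaling with the number of rounds

An *$R$-round learner* requests its labels first. It then submits $R$ batches of attempts, each chosen before any verdict on that batch is seen. Let $\mathcal L_R^*$ be the optimal median loss of such learners, and put

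$$\omega_R=1+\rho+\dots+\rho^{R-1}.$$

**Theorem 4.3 (Round-dependent exponent).** *Fix $R$, and allow constants to depend on it. Let $\sigma=0$, $N\ge\log M$, $M\ge N+C$ and $\Lambda=C/C_0\ge K$. Assume $n_0\Lambda^{\omega_R}\le\delta^{-2/\alpha}$ and $d\ge Kn_0(\Lambda\log\Lambda)^{\omega_R}$. Then*

$$c\,n_0^{-\alpha}(\Lambda\log\Lambda)^{-\alpha\omega_R}\ \le\ \mathcal L_R^*\ \le\ K\,n_0^{-\alpha}\Lambda^{-\alpha\omega_R}.$$

*The upper bound is attained by sampling Gaussian guesses and refitting least squares on those that pass.*

The condition on $\delta$ says that the error has not yet fallen below the tolerance. In this range, round $R$ adds $\alpha\rho^{R-1}$ to the exponent. Rounds therefore have diminishing returns below the threshold and increasing returns above it.

### 4.4 Compute allocation

Suppose a label costs $c_N$ and an attempt costs $c_k$. With $\ell=\lceil\log M\rceil$, define

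$$P(n)=\sum_{i=1}^n\min\Big\{c_N,\ \frac{c_k}{p(\max\{i,\ell\})}\Big\}.$$

**Corollary 4.4 (Optimal allocation).** *Let $n\ge2\ell$, $h(n)\ge\log M$ and $d\ge6n$. Every split with $c_NN+c_kC\le cP(n)$ has $\mathcal L^*\ge cL(n)$. Some split of cost at most $KP(n)$ has $\mathcal L^*\le KL(n)$, provided the pool meets the size conditions of Theorem 4.1(b) for that split.*

This split buys labels while the pass rate is at most $c_k/c_N$. If $p(\ell)<c_k/c_N<q$, buying stops at $N\asymp(c_k/(c_N\delta^m))^{1/\rho}$, however large the budget is.

## 5 Discussion and Conclusion

In the LID model, the difficulty index $\beta$ governs how many attempts it takes to solve nearly every problem. A learner does not need to solve nearly every problem, because it can move on after one failure. Accordingly, $\beta$ enters our results only through constants. The spectrum and the answer length decide whether self-training follows a power law or takes off. Longer answers make the start more expensive and the feedback stronger.

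**Limitations.** Our constants are not sharp, so $C_0$ is located only up to a constant factor. The features are Gaussian with known covariance, and the lower bounds concern the overparameterized regime. We count labels and attempts, but not arithmetic. Theorem 4.3 is noiseless and has a logarithmic gap. For redrawn targets, we have not proved a matching lower bound below the noise level $\sigma^2$. We make no empirical claim about language models.

## A Notation and Reductions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put $p_i=p(\max\{i,n_0\})$ and $n_\sigma=\sigma^{-2/\alpha}\in[1,\infty]$. For $t\ge1$,

$$p(u)\le p(tu)\le t^\rho p(u),\qquad t^{-\alpha}L(u)\le L(tu)\le L(u).\tag{1}$$

For $u\le n_\sigma$, both $p(u)$ and $L(u)$ equal their values at $\sigma=0$. For $u\ge n_\sigma$, we have $p(u)=q$ and $L(u)\le\sigma^2$.

Bounding the density by its maximum shows that any ball of squared radius $un$ in $\mathbb R^{2n}$ has standard Gaussian mass at most

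$$(un/2)^n/n!\le(eu/2)^n.\tag{2}$$

In the lower bounds we make three reductions.

- The output is linear, since $L^2$ projection onto linear maps cannot increase the loss.
- The learner is deterministic, by conditioning on its coins.
- A pass reveals the exact label, which can only help.

A problem is *closed* once its label has been revealed, and *open* before that. A *hit* is a pass on an open problem. Attempts are numbered $1,\dots,C$.

## B Lower Bound above the Noise Level

A noiseless learner can generate the noise itself and subtract it from its guesses. It can thus simulate any noisy learner, with fixed or redrawn targets. We may therefore take $\sigma=0$ in this appendix.

### B.1 Geometry of the pool

For disjoint $I,I'\subseteq[M]$, let $G(I\mid I')$ be the Gram determinant of $(x_i)_{i\in I}$ after projecting away the span of $(x_i)_{i\in I'}$. Put $c_1=2\cdot6^{-1-\alpha}$.

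**Lemma B.1.** *With probability at least $0.99$, for every integer $r\in[n_0,d/6]$ and all disjoint $I,I'$ of size at most $r$,*

$$G(I\mid I')\ge e^{-10r}(c_1r^{-\alpha})^{|I|}.$$

*Proof.* Fix $r,I,I'$ and order $I$. The determinant is the product of the squared distances of its vectors from the span of their predecessors and the vectors in $I'$. Keep only the first $6r$ coordinates and whiten them. This bounds the determinant below by $\lambda_{6r}^{|I|}$ times a product of $|I|$ independent $\chi^2$ variables, each with more than $4r$ degrees of freedom.

For $\nu>4r$, we have $\mathbb E(\chi^2_\nu)^{-r}=\prod_{l=1}^r(\nu-2l)^{-1}\le(2r)^{-r}$. By Markov's inequality, the product is below $e^{-10r}(2r)^{|I|}$ with probability at most $e^{-10r^2}$. Since $r\ge\log M$, there are at most $(M+1)^{2r}\le e^{4r^2}$ pairs $(I,I')$. Finally, $\sum_{r\ge1}e^{-6r^2}<0.01$. ∎

Fix a pool with this property.

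### B.2 Forced runs

For $S\subseteq[C]$, define a *forced run* of the learner as follows. Label requests and attempts on closed problems are answered truthfully. Attempt $t$ on an open problem is declared a hit exactly when $t\in S$, and the true label is then revealed. On impossible histories the learner is extended arbitrarily within its budgets.

Let $V_S$ be the event that, in this run, every $t\in S$ is a correct attempt on an open problem. If the first $|S|$ real hits occur at the times $S$, the two runs agree up to time $\max S$, so $V_S$ holds. If the real hit set is exactly $S$, they agree throughout.

**Lemma B.2.** *There is a constant $A\ge1$ such that, for integers $r,n\in[n_0,d/6]$, all $|S|\le\min\{r,n\}$ and all $\varepsilon>0$,*

$$\mathbb P(V_S)\le A^rp(r)^{|S|},\tag{3}$$

$$\mathbb P(\text{hit set}=S,\ \mathcal L\le\varepsilon n^{-\alpha})\le A^rp(r)^{|S|}(K\varepsilon)^n.\tag{4}$$

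*Proof.* The forced history depends on $\Theta$ only through adaptively chosen measurements $\Theta x_i$. Given this history, the rows of $\Theta$ are therefore independent Gaussians with covariance $\mathrm{Id}-\Pi$, where $\Pi$ projects onto the span of the closed problems.

Let $s_t$ be the distance from this span of the problem attempted at time $t$. The attempt is correct with conditional probability at most $(\delta/s_t)^m$. Successive conditioning gives

$$\mathbb E\Big[\mathbf 1_{V_S}\prod_{t\in S}(s_t/\delta)^m\Big]\le1.$$

On $V_S$, let $I$ index the problems hit and $I'$ those closed by a label request. Enlarging a span decreases distances, so $\prod_{t\in S}s_t^2\ge G(I\mid I')$. By Lemma B.1, $\mathbb P(V_S)\le A^r(\delta^mr^\rho)^{|S|}$ with $A=e^{5m}c_1^{-m/2}$. Together with $\mathbb P(V_S)\le1$, this proves (3).

At the end of the forced run, $\Pi$ has rank at most $2n$. Its kernel thus contains a $2n$-dimensional subspace supported on the first $4n$ coordinates. Given the history, the projection of the first row of $\Theta$ onto this subspace is standard Gaussian. A loss of at most $\varepsilon n^{-\alpha}$ confines it to a ball of squared radius $\varepsilon n^{-\alpha}/\lambda_{4n}=4^{1+\alpha}\varepsilon n$. Both this ball and $V_S$ are determined by the history. Now (2) and (3) give (4). ∎

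### B.3 The time between hits

**Proposition B.3.** *Theorem 4.1(a) holds when $n_0\le n\le n_\sigma$, for fixed or redrawn targets.*

*Proof.* Let $t_i$ be the time of the $i$th hit, with $t_0=0$, and let $\Delta_i=t_i-t_{i-1}$. Fix $j\in[n_0,n]$. By (3), any given value of $(\Delta_1,\dots,\Delta_j)$ has probability at most

$$A^jp_j^j\le(Ae^\rho)^j\prod_{i\le j}p_i.$$

Here we used $p_j/p_i\le(j/i)^\rho$ and $j^j/j!\le e^j$.

Put $D_j=\sum_{i\le j}p_i\Delta_i$. The number of positive integer vectors with $D_j\le bj$ is at most the volume $(bj)^j/(j!\prod_{i\le j}p_i)$ of the corresponding simplex. Hence

$$\mathbb P(\text{at least $j$ hits occur and }D_j\le bj)\le(Ae^{1+\rho}b)^j.$$

Take $b=1/(200Ae^{1+\rho})$. Outside an event of probability $0.01$, we have $D_j>bj$ for every $j\in[n_0,n]$ for which hit $j$ occurs. If hit $r\in[n_0,n]$ occurs, summation by parts then gives

$$t_r=\frac{D_r}{p_r}+\sum_{j<r}D_j\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)>bT(r),\tag{5}$$

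because the brackets are nonnegative and vanish for $j<n_0$.

Let $r$ be the least integer in $[n_0,n]$ with $T(r)\ge T(n)/2$. Then $T(n)\le2n/p_r$. This is immediate if $r=n_0$, and otherwise follows from $T(n)/2<\sum_{i=r}^n1/p_i$.

Suppose $C\le bT(n)/2$. By (5), fewer than $r$ hits occur with probability at least $0.99$. Also $Cp_r\le n$, so (4) gives

$$\mathbb P(\text{fewer than $r$ hits},\ \mathcal L\le\varepsilon n^{-\alpha})\le A^r(K\varepsilon)^n\sum_j\binom Cjp_r^j\le(AeK\varepsilon)^n.$$

This is at most $0.01$ for a small constant $\varepsilon$. Including Lemma B.1, the exceptional probability is at most $0.03$. ∎

## C Lower Bound below the Noise Level

**Proposition C.1.** *Let $n\ge n_0$, $n>n_\sigma$, $h(n)\ge\log M$, $d\ge6n$ and $C\le n/q$. Then $\mathcal L\ge cL(n)$ with probability at least $0.9$.*

*Proof.* The noise has density

$$f(\eta)\propto\sigma^{-m}\big(1+|\eta|^2/(2\sigma^2)\big)^{-(\beta+m)/2}.$$

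Its score $\psi=-\nabla\log f$ has mean zero and satisfies $|\psi|\le\bar\psi:=(\beta+m)/\sigma$. Each cube of side $2\delta$ has mass at most $\bar q:=\min\{1,(2\delta)^m\sup f\}\le Kq$.

Let $H=\lceil h(n)\rceil\le n$ and $J=\{H+1,\dots,3H\}$. Condition on the pool and on the columns of $\Theta$ outside $J$. Let $k_i$ count the attempts on problem $i$, and let $E_i$ be the union of the cubes they test. The likelihood of the transcript $\mathcal T$ is proportional to

$$\prod_{i\text{ closed}}f(y_i-\Theta x_i)\prod_{i\text{ open}}\int_{E_i^c}f(y-\Theta x_i)\,dy.$$

It is smooth and positive. Its logarithmic gradient in $\Theta_J$ is $\sum_i\phi_ix_{i,J}^\top$, where $\phi_i=\mathbb E[\psi(\eta_i)\mid\Theta,\mathcal T]$.

The label vectors producing a given transcript form a product set. The $\eta_i$ are therefore independent given $(\Theta,\mathcal T)$, and for $i\ne j$,

$$\mathbb E\langle\phi_i,\phi_j\rangle=\mathbb E\langle\psi(\eta_i),\psi(\eta_j)\rangle=0.$$

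For an open problem, let $u_i\le k_i\bar q$ be the mass of $E_i$ under $f(\cdot-\Theta x_i)$. Since $\psi$ is centred, $|\phi_i|\le\bar\psi\min\{1,u_i/(1-u_i)\}$. Hence $|\phi_i|^2\le2\bar\psi^2k_i\bar q$.

To count closed problems, note that an attempt preceded by at most $1/(2\bar q)$ failures on its problem hits with conditional probability at most $2\bar q$. At most $2C\bar q$ problems receive more than $1/(2\bar q)$ attempts. The expected number of hits is thus at most $4C\bar q$. Altogether,

$$\sum_i\mathbb E|\phi_i|^2\le\bar\psi^2(N+6C\bar q)\le Kn/\sigma^2\le KH^{1+\alpha}.$$

The Gaussian log-Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(\mu\|\gamma)\le\frac12\mathbb E_\mu|\nabla\log(d\mu/d\gamma)|^2$ for the standard Gaussian measure $\gamma$. Apply it to the posterior of $\Theta_J$ and average over the conditioning. The conditional mutual information $\mathcal I$ between $\Theta_J$ and $\mathcal T$ satisfies

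$$\mathcal I\le KH^{1+\alpha}\,\mathbb E\max_i|x_{i,J}|^2\le KH^{1+\alpha}\lambda_H\cdot4\log(M2^H)\le KH.$$

Here we used $\mathbb Ee^{\chi^2_{2H}/4}=2^H$ and $\log M\le H$.

If $\mathcal L\le\varepsilon H^{-\alpha}$, the first row of $\Theta_J$ lies within squared distance $3^{1+\alpha}\varepsilon H$ of its estimate. For an independent copy of $\Theta_J$, this has probability at most $(K\varepsilon)^H$, by (2). Data processing for relative entropy gives

$$\mathbb P(\mathcal L\le\varepsilon H^{-\alpha})\le\frac{\mathcal I+\log2}{H\log(1/(K\varepsilon))}\le0.1$$

for a small constant $\varepsilon$. Finally, $H\le2h(n)$. ∎

**Proof of Theorem 4.1(a).** It remains to treat $n>n_\sigma$ and $n/q<C\le cT(n)$, where we may take $c\le1/2$. Let $n_1=\lfloor n_\sigma\rfloor$. If $n_1<n_0$, then $T(n)=n/q$, a contradiction. So $n_1\ge n_0$, and

$$T(n)\le T(n_1)+n/q\le T(n_1)+C.$$

Thus $C\le2cT(n_1)$. For small $c$, Proposition B.3 at $n_1$ bounds the loss below by a constant times $n_1^{-\alpha}\ge\sigma^2\ge L(n)$. ∎

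## D An Optimal Learner

We may enlarge $d$ by adding simulated features with zero teacher columns. A subscript $\le h$ selects the first $h$ coordinates or columns. The learner uses each problem at most once, so fixed and redrawn targets are equivalent for it.

### D.1 One update

**Lemma D.1.** *For each $\gamma\in(0,1)$ there is a constant $K_\gamma$ with the following property. Suppose features have law $\mathcal N(0,\Gamma)$, with $\Gamma$ positive and diagonal. For a head $W$, put $U=(\Theta-W)\Gamma^{1/2}$. Let $h\ge1$ and $0<u\le v$ be given, with $\|U\|^2+\sigma^2\le v$. Using at most*

$$K_\gamma\,h\,(v/u)\max\{1,\sqrt v/\delta\}^m$$

*attempts, one can update the first $h$ columns of $W$ so that, with probability at least $1-\gamma/h$,*

$$\|U'_{\le h}\|^2\le\gamma(\|U_{\le h}\|^2+u).$$

*Proof.* **The guess.** Let $s=D\sqrt v$, with $D\ge1$ chosen below. For a fresh problem $x=\Gamma^{1/2}z$, draw uniform signs $\zeta\in\{\pm1\}^m$ and $\xi\sim\mathcal N(0,\mathrm{Id}_m)$. Submit

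$$a_l=(Wx)_l+\zeta_l(\delta+s+s\xi_l),\qquad l=1,\dots,m.$$

Let $Z$ be the verdict, $r=Uz+\eta$ the residual, and $w=2\delta/s$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Averaging over $\xi$ gives $\mathbb E[Z\mid z,\eta,\zeta]=F_\zeta(r/s)$, where

$$F_\zeta(t)=\prod_lg(\zeta_lt_l),\qquad g(t)=\Phi(t-1)-\Phi(t-1-w).$$

With $\bar w=\min\{1,w\}$, each of $|g|,|g'|,|g''|$ is at most $\bar w$. Both $g(0)=\int_1^{1+w}\varphi(t)\,dt$ and $g'(0)=\int_1^{1+w}t\varphi(t)\,dt$ are at least $\varphi(2)\bar w$. Put $\bar p=\bar w^m$ and $\kappa=g'(0)g(0)^{m-1}\ge c\bar p$. Then

$$F_\zeta\le\bar p,\qquad\nabla F_\zeta(0)=\kappa\zeta,\qquad|\nabla F_\zeta(t)-\kappa\zeta|\le K\bar p\min\{1,|t|\}.$$

**The mean.** Set $Y=(s/\kappa)Z\,\zeta z_{\le h}^\top$. Gaussian integration by parts gives

$$\mathbb EY=QU_{\le h},\qquad Q=\kappa^{-1}\mathbb E[\zeta\nabla F_\zeta(r/s)^\top].$$

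Since $\mathbb E\zeta\zeta^\top=\mathrm{Id}$,

$$\|Q-\mathrm{Id}\|_{\rm op}\le K\,\mathbb E\min\{1,|r|/s\}\le K\Big(\frac1D+\mathbb E\min\Big\{1,\frac{|g_1|}{D\sqrt{\tau_1}}\Big\}\Big),$$

with $g_1,\tau_1$ as in Definition 3.1. The right side tends to zero as $D\to\infty$, for every $\beta>0$. Fix $D$ so that its square is at most $\gamma/2$.

**The fluctuation.** Average $k$ independent copies of $Y$, and add $\bar Y\Gamma_{\le h}^{-1/2}$ to $W_{\le h}$. With $X=\|\bar Y-\mathbb EY\|^2$,

$$\|U'_{\le h}\|^2\le\gamma\|U_{\le h}\|^2+2X.$$

Because $F_\zeta\le\bar p$, the covariance $V$ of $Y\in\mathbb R^{mh}$ has operator norm at most $Ks^2/\bar p$. For the same reason, $\mathbb E\|Y\|^4\le Ks^4h^2/\bar p^3$. If $b=k\bar p\ge h$, it follows that

$$\mathbb EX\le\frac{Ks^2h}{b},\qquad\operatorname{Var}X\le\frac{\mathbb E\|Y-\mathbb EY\|^4}{k^3}+\frac{2\operatorname{tr}V^2}{k^2}\le\frac{Ks^4h}{b^2}.$$

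Take $b$ to be a sufficiently large multiple of $hv/u$. Chebyshev's inequality gives $\mathbb P(X>\gamma u/2)\le\gamma/h$, and $k=b/\bar p$ meets the stated budget. ∎

### D.2 Doubling the number of learned modes

Let $\Theta_j$ be the $j$th column. By the maximal inequality for the reverse martingale of sample means, with probability at least $0.99$ we have $\sum_{j\le h}|\Theta_j|^2\le100mh$ for every $h$. Fix such a teacher. Summation by parts gives

$$\sum_j\min\{\lambda_j,\lambda_h\}|\Theta_j|^2\le Bh^{-\alpha},\qquad B=100m(1+1/\alpha).\tag{6}$$

Say a head is at *level $h$* if its loss is at most $4Bh^{-\alpha}$. The zero head is at level $1$. Set $\gamma=2^{-\alpha}/200$.

From level $h$, apply Lemma D.1 to the first $2h$ columns, with $\Gamma=\Sigma$, $u=4Bh^{-\alpha}$ and $v=u+\sigma^2$. Set all later columns to zero. The new loss is at most $2\gamma u+B(2h)^{-\alpha}$, so the head is at level $2h$.

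Let $\nu(h)=\max\{h,\sigma^2h^{1+\alpha}\}$, the inverse of the function $h(\cdot)$. This doubling step costs at most

$$K\nu(h)/p(h)=K\nu(h)/p(\nu(h))\tag{7}$$

attempts. The equality holds because either $\nu(h)=h$, or both are at least $n_\sigma$.

Suppose we start at a level $H$ satisfying

$$p(H)\ge c\,p(n_0).\tag{8}$$

Double until $\nu(h)\ge n$. The final loss is at most $4BL(n)$, and the total failure probability is at most $\gamma$. The intervals $(\nu(h)/2,\nu(h)]$ for successive steps are disjoint and lie in $(0,n)$. By (1), (7) and (8), the total cost is at most

$$K\int_0^n\frac{dt}{p(\max\{t,n_0\})}\le KT(n).$$

It remains to reach a level satisfying (8).

### D.3 Starting from labels

Suppose $N\ge\log M$, so $n_0\le2N$. One label simulates one attempt against a verifier of tolerance $1$, for which (7) becomes $K\nu(h)$. Starting from the zero head, double for as long as the labels allow. The final level $H$ satisfies $\nu(H)\ge cN$, which gives (8). In particular, labels alone achieve loss at most $KL(N)$.

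### D.4 Starting from a curriculum

Suppose $N<\log M$, so $n_0\le3\log M$. Let $H$ be the largest power of two not exceeding

$$\max\Big\{1,\ \min\Big\{\frac{\log M}{1+\alpha},\ n_\sigma\Big\}\Big\}.$$

Then $H\le n_0$, $\sigma^2\le H^{-\alpha}$, and (8) holds. If $H=1$, there is nothing more to do.

For $h=H,H/2,\dots,1$, put $\Gamma_h=\operatorname{diag}(\min\{\lambda_j,\lambda_h\})$. The density of $\mathcal N(0,\Gamma_h)$ relative to $\mathcal N(0,\Sigma)$ is at most

$$(h^h/h!)^{(1+\alpha)/2}\le e^{(1+\alpha)H/2}\le\sqrt M.$$

Rejection sampling from the pool therefore produces independent $\mathcal N(0,\Gamma_h)$ problems. Each consumes at most $\sqrt M$ pool entries in expectation.

Put $u_h=BH^{-\alpha}\sqrt{h/H}$. We maintain the following invariant for the loss under $\Gamma_h$: the first $h$ columns contribute at most $u_h$, and the total is at most

$$u_h+u_{2h}+\dots+u_H\le4BH^{-\alpha}.$$

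By (6), this holds for the zero head at $h=H$.

For $h\ge2$, apply Lemma D.1 with $\Gamma_h$, $u=u_h$ and $v=5BH^{-\alpha}$. The first $h$ columns then contribute at most $2\gamma u_h$. Passing to $\Gamma_{h/2}$ multiplies their weights by at most $2^{1+\alpha}$ and leaves the other weights unchanged. Since $2^{2+\alpha}\gamma u_h\le u_{h/2}$, the invariant persists.

As $\Gamma_1=\Sigma$, we finish at level $H$. The failure probability is at most $\gamma$, and the number of attempts is at most

$$K\sum_h\frac{\sqrt{hH}}{p(H)}\le\frac{KH}{p(H)}\le KT(n).$$

**Proof of Theorem 4.1(b).** Combine the appropriate start with D.2. Choose the constant in the theorem so that at most $C/100$ attempts are used. With the start in D.3, at most $N+C$ problems are consumed. With the start in D.4, the expected number is at most $C\sqrt M/100\le M/100$, so the pool runs out with probability at most $0.01$. The total failure probability is at most $0.02+2\gamma<0.1$. ∎

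## E Proof of Theorem 4.3

Here $\omega_0=0$ and $\omega_{i+1}=1+\rho\omega_i$. For all $r$,

$$Cp(r)\le C\delta^mr^\rho=\Lambda n_0(r/n_0)^\rho.\tag{9}$$

### E.1 Lower bound

Fix a pool satisfying Lemma B.1. For a constant $D\ge4^\rho$ chosen below, and $0\le i\le R+1$, put

$$j_i=\lceil n_0(D\Lambda\log\Lambda)^{\omega_i}\rceil,\qquad r_i=j_i/\log\Lambda.$$

Take $\Lambda\ge D$ sufficiently large. For $i\le R$, the definitions and (9) give

$$r_{i+1}\ge2j_i\ge2r_i,\qquad r_{i+1}/r_i\le\Lambda^K,\qquad Cp(2j_i)\le4^\rho r_{i+1}/D,$$

with $K$ independent of $D$. The inequality $\sum_{l\le r}x^l/l!\le(ex/r)^r$, valid for $x\ge r>0$, then yields

$$\sum_{l\le r_i}\binom Cl p(2j_i)^l\le(er_{i+1}/r_i)^{r_i}\le e^{Kj_i}.\tag{10}$$

Let $\mathcal E_i$ be the event that the first $i$ batches contain at most $r_i$ hits. On $\mathcal E_i\setminus\mathcal E_{i+1}$, batch $i+1$ contains at least $r_{i+1}/2$ hits. These have at least $(r_{i+1}/(2j_i))^{j_i}$ subsets $S'$ of size $j_i$.

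Let $S$ be the hit set of the first $i$ batches. Each such $S'$ makes $V_{S\cup S'}$ true. Indeed, the forced run agrees with the real run through batch $i$, so it submits the same next batch. The attempts in $S'$ are correct and concern distinct open problems.

Apply Markov's inequality to the number of pairs $(S,S')$ with $|S|\le r_i$, $|S'|=j_i$ and $S\cap S'=\emptyset$ for which $V_{S\cup S'}$ holds. By (3) with $r=2j_i$, and (10),

$$\mathbb P(\mathcal E_i\setminus\mathcal E_{i+1})\le\Big(\frac{2j_i}{r_{i+1}}\Big)^{j_i}A^{2j_i}e^{Kj_i}\frac{(Cp(2j_i))^{j_i}}{j_i!}\le(K/D)^{j_i}.$$

Choose $D$ to make this at most $0.01/R$. Then $\mathbb P(\mathcal E_R)\ge0.99$. Finally, (4) and (10) give

$$\mathbb P(\mathcal E_R,\ \mathcal L\le\varepsilon j_R^{-\alpha})\le A^{2j_R}e^{Kj_R}(K\varepsilon)^{j_R}\le0.01$$

for a small constant $\varepsilon$. The assumption on $d$ ensures $2j_R\le d/6$, as these uses of Lemma B.2 require. ∎

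### E.2 Upper bound

Fix a teacher satisfying (6). By D.3, the labels give a head of loss at most $Kn_0^{-\alpha}$.

Suppose the current head $W$ has loss at most $v$, where $v\ge\delta^2$. On each fresh problem submit $a=Wx+\sqrt v\,\xi$, with $\xi$ standard Gaussian. Given $x$, the pass probability is at most $(\delta/\sqrt v)^m$. It is at least a constant times this when $|(\Theta-W)x|\le2\sqrt v$, an event of probability at least $3/4$. Thus the overall pass rate is at least $c(\delta/\sqrt v)^m$. The accepted features are independent, with density at most $K$ times that of $\mathcal N(0,\Sigma)$.

Take the first $2h$ accepted pairs, where $2\le h\le\delta^{-2/\alpha}$. Regress $a$ on $x_{\le h}$, and let $\mathbf Z\in\mathbb R^{2h\times h}$ be the whitened design. By (6), the new loss is at most

$$Bh^{-\alpha}+s_{\min}(\mathbf Z)^{-2}\sum_{i=1}^{2h}|a_i-\Theta_{\le h}x_{i,\le h}|^2.$$

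By the density bound, each summand has mean at most $2m\delta^2+2KBh^{-\alpha}\le Kh^{-\alpha}$.

For a standard Gaussian $2h\times h$ matrix with $h\ge2$, Proposition A.3 of Halko et al. (2011) gives

$$\mathbb P(s_{\min}\le t)\le\Big(\frac{e\sqrt{2h}\,t}{h+1}\Big)^{h+1}.$$

Hence $\mathbb P(s_{\min}(\mathbf Z)\le\varepsilon\sqrt h)\le K^{2h}(4\varepsilon)^{h+1}$. Choose $\varepsilon$ small and apply Markov's inequality to the sum. The new loss is at most $Kh^{-\alpha}$, except with probability $0.01/R$.

Use $\lfloor C/R\rfloor$ attempts per round, starting from $h_0=n_0$. With $v=Kh_i^{-\alpha}$, the identity in (9) shows that round $i+1$ has at least $c\Lambda n_0(h_i/n_0)^\rho$ passes in expectation. For large $\Lambda$, Chebyshev's inequality gives at least half this number, except with probability $0.01/R$. We can therefore take $h_i=\lfloor c_in_0\Lambda^{\omega_i}\rfloor$ for $1\le i\le R$, with suitable constants $c_i\in(0,1]$. The hypotheses ensure $2\le h_i\le\delta^{-2/\alpha}$. The final loss is at most $Kn_0^{-\alpha}\Lambda^{-\alpha\omega_R}$ with probability at least $0.9$. ∎

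## F Proofs of the Corollaries

**Proof of Corollary 4.2.** Since $T(n_0)=C_0$, the first claim is Theorem 4.1(a) at $n=n_0$. Since $1/p(u)\asymp1/q+\delta^{-m}u^{-\rho}$, summation gives, for $n\ge n_0$,

$$
T(n)\asymp\frac nq+C_0\cdot
\begin{cases}
(n/n_0)^{1-\rho},&\rho<1,\\
1+\log(n/n_0),&\rho=1,\\
1,&\rho>1.
\end{cases}
$$

Apply part (b) at the largest $n$ with $KT(n)\le C$, and part (a) at the least $n$ with $cT(n)\ge C$. Inverting the display and using (1) gives the three cases. ∎

**Proof of Corollary 4.4.** Suppose $c_NN+c_kC\le c'P(n)$, with $c'\le1/2$. As $P(n)\le c_Nn$, we have $N\le n/2$, so $n_0\le n$. For $i>N$, we have $\max\{i,n_0\}\le2\max\{i,\ell\}$. By (1),

$$P(n)\le c_NN+2^\rho c_kT(n).$$

Hence $C\le2^{1+\rho}c'T(n)$, and Theorem 4.1(a) applies for small $c'$.

Conversely, let $N$ count the indices $i\le n$ with $c_N\le c_k/p(\max\{i,\ell\})$. These form an initial segment, and $c_NN\le P(n)$. If $N\ge n/2$, labels alone suffice by D.3. Otherwise $n_0\le n$ and $c_k/p(n_0)<c_N$. Comparing terms gives $c_kT(n)\le P(n)$, and Theorem 4.1(b) applies with $C=\lceil KT(n)\rceil$. ∎
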